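# Mutual Exclusion with One Single-Writer Bit per Process Takes Quadratically Many Remote References

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Remote Memory Reference (RMR) complexity, in the Cache-Coherent (CC) model, of deadlock-free mutual exclusion when each of $N$ processes has one single-writer bit. It is $\Theta(N^2)$ per invocation, both amortized and in the worst case over executions with one invocation per process. The lower bound also holds in expectation for randomized algorithms against a strong adversary, and even if exit sections may write to any amount of additional shared memory. A new algorithm attains it. The classical Burns–Lamport algorithm does not: the version for which He, Gopalakrishnan and Gafni proved an $\Omega(N^2)$ bound has complexity $\Theta(N^3)$. Finally, the cost under both measures drops to $O(N)$ if each register may take three values, or if two multi-writer bits are added to the whole system.

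## 1 Introduction

In Dijkstra's *mutual exclusion* problem [6], a process leaves its *remainder section*, executes an *entry section*, uses the *critical section* (CS), and returns through an *exit section*. One such trip is an *invocation*, and a process is *active* during it. Assuming that active processes keep taking steps and that every CS ends, we ask for the following properties.

- **P1 Mutual Exclusion:** At most one process is in the CS at any time.
- **P2 Deadlock Freedom:** Whenever a process is in the entry section, some process later enters the CS.
- **P3 Bounded Exit:** A process needs only a bounded number of its own steps to finish the exit section.

Burns and Lynch [5] proved that a read/write solution supporting repeated invocations needs $N$ shared variables. The algorithm of Burns [4] and Lamport [11] meets this bound with one bit per process, written only by its owner. He, Gopalakrishnan and Gafni [8] discovered that this algorithm, which had been thought to take linear time, can force a process to make $\Omega(N^2)$ remote references.

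We ask whether that cost belongs to the algorithm or to the memory it uses. *How fast can any mutual exclusion algorithm be with one single-writer bit per process?*

### 1.1 Model

There are $N$ asynchronous processes $P_1,\dots,P_N$, which communicate by atomic reads and writes. Private memory is unlimited, and different processes may run different code. The remainder section and the CS do not access the variables of the algorithm.

We use the CC model of [8]. Every write is an RMR. A read is an RMR unless the reader has read the same variable before and nobody has written it since.

The algorithms considered here allow a process to be overtaken indefinitely, so we measure time in two ways.

- The **one-shot complexity** is the largest number of RMRs made by one process in an execution with at most one invocation per process. This is the setting of the analysis in [8].
- The **amortized complexity** is the supremum, over finite executions, of the total number of RMRs divided by the number of invocations begun.

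A bound on "RMR complexity" in our theorems holds for both measures.

In a **one-bit-entry algorithm**, each $P_i$ has a bit $b_i$ that nobody else writes, and $b_i$ is the only shared variable that $P_i$ writes in its entry section. There may be other shared variables, of any number and size, which can be read anywhere and written in exit sections. If there are none, we have a **one-bit algorithm**.

Our lower bound allows coin tosses with finitely many outcomes. The *strong adversary* sees the current configuration, including the next operation of each process, but not future tosses. We require P1 in every execution. In place of P2 and P3, the lower bound needs only the following weaker condition.

- **P4 Termination:** From any reachable configuration, if no new invocation begins and the active processes are scheduled round-robin, then with probability 1 they all return to the remainder section.

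### 1.2 Our Contribution and Related Work

Without a restriction on memory, deterministic read/write mutual exclusion costs $\Theta(\log N)$ RMRs. The algorithm is due to Yang and Anderson [14], and the lower bound to Attiya, Hendler and Woelfel [3]. Yang and Anderson [13] related time to the number of processes that can write a variable simultaneously. Alur and Taubenfeld [1] related it to the size of the variables. Those two results concern a process running alone, and such a process needs only $O(N)$ steps in the Burns–Lamport algorithm. We know of no earlier superlinear lower bound for the class of one-bit algorithms.

The closest work is [8]. Its authors examined the Burns–Lamport algorithm because Hadzilacos [7] and Jayanti, Petrovic and Tan [9] use it inside their group mutual exclusion algorithms. They proved a quadratic lower bound for that particular code. In Section 2 we refine their schedule and show that the exact order is cubic.

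Section 3 contains our main result: every one-bit-entry algorithm has RMR complexity $\Omega(N^2)$. The proof uses the familiar technique of keeping processes invisible and erasing them from an execution [2, 13]. To this we add a tournament that records which processes give way to which, and a way of turning that tournament into quadratically many cache misses while only two invocations finish.

Section 4 gives a one-bit algorithm with matching complexity. Section 5 shows that slightly more memory permits linear time. Table 1 collects the results.

**Table 1.** RMR complexity with very little shared memory.

| Algorithm | Shared memory | RMR |
|---|---|---|
| Burns–Lamport, analysis of [8] | $N$ single-writer bits | $\Omega(N^2)$, one-shot |
| Burns–Lamport, Theorem 1 | $N$ single-writer bits | $\Theta(N^3)$ |
| **Every algorithm**, Theorem 2 | $N$ single-writer bits, and other variables written only on exit | $\Omega(N^2)$ |
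| **Zigzag**, Theorem 3 | $N$ single-writer bits | $\Theta(N^2)$ |
| **Three-Value**, Theorem 4 | $N$ single-writer three-valued registers | $\Theta(N)$ |
| **Gate**, Theorem 5 | $N$ single-writer bits and 2 multi-writer bits | $O(N)$ |

## 2 The Burns–Lamport Algorithm Is Cubic

Figure 1 shows the algorithm in the form studied in [8]. A process sets its bit and inspects the lower-numbered processes. If one of their bits is set, it withdraws, waits for that bit to be cleared, and starts over. Otherwise it keeps its own bit set and waits for the higher-numbered processes.

**Figure 1.** Burns–Lamport Algorithm, code for $P_i$. All bits are initially 0.

```
1  L: b[i] := 1
2     for j := 1 to i-1 do
3         if b[j] = 1 then
4             b[i] := 0
5             wait until b[j] = 0
6             goto L
7     for j := i+1 to N do wait until b[j] = 0
8     CRITICAL SECTION
9     b[i] := 0
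```

The schedule in [8] makes a process restart $\Theta(N^2)$ times and charges a constant number of RMRs to each restart. A restart can be much more expensive, because the scan in lines 2–3 is not atomic.

Suppose $P_i$ has read zeros from $b_1,\dots,b_{m-1}$ and is about to find $b_m=1$. Now $P_{m-1}$ sets its bit, and $P_m$ sees this and withdraws. Then $P_i$ misses both of them. It goes on to read the bits of many higher-numbered processes, all of which may have been set and cleared since its last scan. This can be arranged at every restart, for linearly many scanning processes at once.

For the upper bound, we show that a process restarts only $O(N)$ times between consecutive exits from the CS. Appendix I proves both bounds.

**Theorem 1.** *The algorithm of Figure 1 has RMR complexity $\Theta(N^3)$ in the CC model.*

He et al. transfer their bound to the algorithms of [7] and [9] by letting $N$ mutually conflicting processes run this component concurrently. Our schedule needs nothing more. The same reasoning therefore gives $\Omega(N^3)$ for those algorithms, in place of the $O(N^2)$ listed in Table 1 of [8].

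## 3 A Quadratic Lower Bound

A process that sees another bit set cannot tell whether its owner is in the CS or is still competing. If two competitors both keep their bits set, they deadlock. So in each pair at least one process must *yield* to the other by clearing its bit. Once it has done so, the memory holds no evidence that it is waiting. Its writes have nevertheless invalidated every cached copy of its bit.

Consider $k$ waiting processes that have never seen one another, each about to set its bit. Some process $g$ is yielded to by at least half of the others. We put $g$ in the CS and let a random half of those processes set their bits and yield, one at a time. Then $g$ leaves. Linearly many bits are now stale in the caches of the processes that did not move.

Each of the unmoved processes must read the bits of all the other waiting processes before it can enter. It may choose the order, but it cannot put everyone it yields to near the front. Hence there is a second process $q$ that many processes yield to and discover late. We put $q$ in the CS and let them search for it. On average they pay $\Omega(k)$ RMRs each, and then they yield and disappear again.

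This costs $\Omega(k^2)$ RMRs and leaves $k-2$ waiting processes that have still never seen one another. Repeating the construction gives the following result, proved in Appendix II.

**Theorem 2.** *For every one-bit-entry algorithm satisfying P1 and P4, deterministic or randomized, a strong adversary can schedule one invocation per process so that the expected total number of RMRs in the CC model is at least*
$$\frac{N^3}{1536}-O(N^2).$$
*In particular, every such deterministic algorithm has RMR complexity $\Omega(N^2)$.*

The proof counts only reads of bits that have changed since the reader last accessed them, so it does not depend on how writes are charged. It can also start from any configuration with no active process, whatever the caches contain. The cost can therefore be incurred again and again in a long execution.

## 4 Zigzag Algorithm

The cubic schedule works because a process can restart many times while nobody leaves the CS. The algorithm in Figure 2 prevents this. In line 3 the bits are read one at a time, stopping at the first 1.

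**Figure 2.** Zigzag Algorithm, code for $P_i$. All bits are initially 0.

```
1  L: for j := 1 to i-1 do wait until b[j] = 0
2     b[i] := 1
3     if b[j] = 1 for some j < i then
4         b[i] := 0
5         for j := i-1 downto 1 do wait until b[j] = 0
6         goto L
7     for j := i+1 to N do wait until b[j] = 0
8     CRITICAL SECTION
9     b[i] := 0
```

Inspecting the lower bits before setting one's own already occurs in [5]. What matters here is the combination of an ascending wait before the attempt and a descending wait after a failure.

If line 3 finds a bit set, that bit was set after the ascending wait passed it. Its owner can withdraw only because of a still lower bit, which was also set after the ascending wait passed it. The descending wait follows this chain downward, and it cannot finish until somebody leaves the CS. Thus a process restarts at most once per exit. The details are in Appendix III.

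**Theorem 3.** *The Zigzag Algorithm is a deterministic one-bit algorithm that satisfies P1–P3 and has RMR complexity $\Theta(N^2)$ in the CC model. This is asymptotically optimal among one-bit-entry algorithms.*

## 5 Two Linear Time Algorithms

The lower bound exploits two facts: a process that has yielded is invisible, and finding out that it must yield is expensive. Removing either one is enough for linear time.

A third value keeps a process visible after it yields. In Figure 3, the value 1 means "waiting" and the value 2 means "claiming the CS". Flags of this kind go back to Knuth [10], whose algorithm also has a multi-writer turn variable.

**Figure 3.** Three-Value Algorithm, code for $P_i$. All registers are initially 0.

```
1  L: x[i] := 1
2     for j := 1 to i-1 do wait until x[j] = 0
3     x[i] := 2
4     if x[j] = 2 for some j < i then goto L
5     for j := i+1 to N do wait until x[j] ≠ 2
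6     CRITICAL SECTION
7     x[i] := 0
```

Waiting processes now hold one another back at line 2. We show in Appendix III that each exit accounts for at most one repeated claim in the entire system.

**Theorem 4.** *The Three-Value Algorithm satisfies P1–P3 and has RMR complexity $\Theta(N)$ in the CC model. This is asymptotically optimal for deterministic algorithms that satisfy P1–P3 using only single-writer variables. In any such algorithm with RMR complexity $O(N)$, only $O(\sqrt N)$ processes can be limited to one bit.*

Alternatively, a shared gate can tell a process cheaply that it must yield. Figure 4 admits processes in batches, an idea familiar from Szymanski's algorithm [12]. The lowest-numbered member of a batch becomes its leader. It lets the other members go first, uses the CS last, and reopens the gate. Only admitted processes scan the bits, and an admitted process never restarts.

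**Figure 4.** Gate Algorithm, code for $P_i$. Initially `Gate` is open and all other bits are 0.

```
1  L: wait until Gate = open
2     b[i] := 1
3     if Gate = closed then { b[i] := 0; goto L }
4     Gate := closed
5     for j := 1 to i-1 do wait until b[j] = 0
6     if Lead = 1 then
7         CRITICAL SECTION
8         b[i] := 0
9     else
10        Lead := 1
11        b[i] := 0
12        for j := i+1 to N do wait until b[j] = 0
13        CRITICAL SECTION
14        Lead := 0
15        Gate := open
```

**Theorem 5.** *The Gate Algorithm satisfies P1–P3 and has RMR complexity $O(N)$ in the CC model, using $N$ single-writer bits and two multi-writer bits. If line 13 is moved to just before line 10, the algorithm still satisfies P1, P2 and P4, with the same bound.*

The proof is in Appendix IV. In the second version, `Lead` is written only in exit sections. Theorem 2 therefore fails as soon as entry sections may write to one additional shared bit.

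We leave open the RMR complexity of algorithms that use exactly $N$ bits but allow them to have several writers. We also do not know whether a randomized one-bit algorithm can take subquadratic time against an oblivious adversary.

## References

1. R. Alur and G. Taubenfeld. Contention-free complexity of shared memory algorithms. *Information and Computation*, 1996.
2. J. H. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. *Distributed Computing*, 2002.
3. H. Attiya, D. Hendler and P. Woelfel. Tight RMR lower bounds for mutual exclusion and other problems. *STOC*, 2008.
4. J. E. Burns. *Complexity of Communication among Asynchronous Parallel Processes*. PhD thesis, Georgia Institute of Technology, 1981.
5. J. E. Burns and N. A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation*, 1993.
6. E. W. Dijkstra. Solution of a problem in concurrent programming control. *Communications of the ACM*, 1965.
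7. V. Hadzilacos. A note on group mutual exclusion. *PODC*, 2001.
8. Y. He, K. Gopalakrishnan and E. Gafni. Group mutual exclusion in linear time and space. arXiv:1403.5605; *Theoretical Computer Science*, 2018.
9. P. Jayanti, S. Petrovic and K. Tan. Fair group mutual exclusion. *PODC*, 2003.
10. D. E. Knuth. Additional comments on a problem in concurrent programming control. *Communications of the ACM*, 1966.
11. L. Lamport. The mutual exclusion problem: Part II, statement and solutions. *Journal of the ACM*, 1986.
12. B. K. Szymanski. A simple solution to Lamport's concurrent programming problem with linear wait. *ICS*, 1988.
13. J.-H. Yang and J. H. Anderson. Time bounds for mutual exclusion and related problems. *STOC*, 1994.
14. J.-H. Yang and J. H. Anderson. A fast, scalable mutual exclusion algorithm. *Distributed Computing*, 1995.

## Appendix I: Analysis of the Burns–Lamport Algorithm

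We prove Theorem 1, beginning with the lower bound.

**Lemma 1.** *Let $n=\lfloor (N-1)/3\rfloor\ge2$. Figure 1 has an execution with one invocation per process in which at least $n$ processes each make at least $n^2(n-1)/2$ RMRs.*

*Proof.* Put $z=2n+1$. Call $P_{n+1},\dots,P_{2n}$ the *middle* processes and $P_{z+1},\dots,P_N$ the *high* processes. There are at least $n$ high processes.

The execution has stages $e=1,\dots,n-1$. When stage $e$ begins, $P_1,\dots,P_{e-1}$ have finished, all other processes are about to execute line 1, and all bits are 0. First $P_n$ executes line 1. Then come rounds $m=n,n-1,\dots,e+1$. The following invariant holds at the start of round $m$.

- The only set bit is $b_m$, and $P_m$ has just executed line 1.
- Processes $P_e,\dots,P_{m-1}$ and the high processes are about to execute line 1.
- Processes $P_{m+1},\dots,P_n$ are at line 5.
- The middle processes and $P_z$ are about to execute line 1, or are at line 5 waiting for $b_m$.

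Round $m$ proceeds as follows.

1. Each high process executes line 1 and reads zeros from $b_1,\dots,b_{m-1}$.
2. Process $P_{m-1}$ executes line 1. Process $P_m$ scans, finds $b_{m-1}=1$, and clears its bit.
3. Each middle process leaves line 5 if it is there, sets its bit, finds $b_{m-1}=1$, and clears its bit. Process $P_z$ does the same, but pauses just before line 4.
4. Each high process resumes. It reads zeros from $b_m,\dots,b_{2n}$, finds $b_z=1$, and clears its own bit.
5. Process $P_z$ clears its bit. Each high process reads $b_z=0$ and returns to line 1.

This establishes the invariant for $m-1$. In step 4, each high process makes an RMR on each of the $n$ middle bits, since they were written in step 3.

After round $e+1$, only $b_e$ is set. Let $P_e$ finish its invocation. Then let every process at line 5 read 0 and return to line 1. The next stage can now begin. There are $\sum_{e=1}^{n-1}(n-e)=n(n-1)/2$ rounds in all. ∎

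Our upper bounds for Figures 1–3 come from counting writes.

**Lemma 2.** *Suppose an algorithm has $N$ shared variables. In an execution with $K$ invocations and $W$ writes, each process makes at most $N+2W$ RMRs, and all processes together make at most $NK+2NW$.*

*Proof.* A process makes at most $W$ writes and at most $N$ first reads of a variable. Charge any other remote read to a write of that variable since the process last read it. The process charges no write twice. Finally, at most $\min(N,K)$ processes take steps. ∎

In Figures 1 and 2, call an execution of line 4 a *withdrawal* and an execution of line 9 a *release*. In both algorithms, a process withdraws only if it has read 1 from a lower-numbered bit since last setting its own. The next lemma uses only this fact.

**Lemma 3.** *Let $t_1\le\dots\le t_j\le t$ be times such that $b_l=0$ at $t_l$ for every $l\le j$, and no release occurs between $t_1$ and $t$. Call $l\le j$ fresh at $t$ if $b_l=1$ at some time in $(t_l,t]$. If there is a fresh index, let $\mu(t)$ be the smallest. Then $b_{\mu(t)}=1$ at time $t$.*

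*Proof.* Let $m=\mu(t)$. Process $P_m$ set its bit after $t_m$. If $b_m=0$ at $t$, then $P_m$ subsequently withdrew. So it read $b_l=1$ for some $l<m$ at a time in $(t_m,t]\subseteq(t_l,t]$. This makes $l$ fresh, contrary to the choice of $m$. ∎

For fixed $t_1,\dots,t_j$, the value $\mu(t)$ never increases once it is defined.

In Figure 1, an *attempt* begins with line 1. A *failed attempt* ends with a read of 0 at line 5, and the index of the bit read is its *blocker*. A failed attempt with blocker $j$ reads zeros from $b_1,\dots,b_j$, in that order, and also reads 1 from $b_j$.

**Lemma 4.** *An interval without a release contains at most $2(i-1)$ entire failed attempts of $P_i$.*

*Proof.* Let the successive blockers be $j_1,\dots,j_T$. Let $a$ be the largest index with $j_1<\dots<j_a$, and put $j=j_a$. Then $a\le j\le i-1$, so we may assume $T>a$.

Apply Lemma 3 to the times at which attempt $a$ reads zeros from $b_1,\dots,b_j$. Attempt $a+1$ reads 1 from $b_{j_{a+1}}$, and $j_{a+1}\le j$. Hence $\mu$ is defined by the end of that attempt.

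Consider any later attempt. Let $j'$ be its blocker and $m$ the value of $\mu$ when it begins.

- If $j'<m$, the attempt reads $b_{j'}=1$, so $j'$ becomes fresh.
- If $j'\ge m$, the attempt reads $b_m=0$. By Lemma 3, $\mu\ne m$ at that time.

In both cases $\mu$ decreases during the attempt. There are thus at most $j-1$ later attempts, and $T\le a+j\le2(i-1)$. ∎

*Proof of Theorem 1.* Lemma 1 gives $\Omega(N^3)$ under both measures.

An execution with $K\ge1$ invocations has at most $K$ releases, which divide it into at most $K+1$ intervals. By Lemma 4, a process has at most $2N(K+1)$ failed attempts inside these intervals. It has at most $K$ failed attempts during which a release occurs, and at most one other attempt for each of its own invocations. An attempt accounts for at most two writes, including a possible release. Hence $W=O(N^2K)$. Lemma 2 gives amortized complexity $O(N^3)$ and, with $K\le N$, one-shot complexity $O(N^3)$. ∎

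## Appendix II: Proof of the Lower Bound

Fix a one-bit-entry algorithm satisfying P1 and P4. We identify processes with their indices and call the initial value of each bit 0. All finite executions and runs below are understood to have positive probability.

A finite execution $E$ is **clean with pool $U$** if the following conditions hold.

1. Every process outside $U$ has completed one invocation and is in the remainder section. Every process in $U$ is in its first entry section.
2. For every $p\in U$, we have $b_p=0$ at the end of $E$.
3. For every $p\in U$, all reads of $b_p$ by other processes returned 0.

Members of the pool have written only their own bits, and nobody else has observed a change in those bits. We can therefore *erase* any set of them by deleting all their steps. The result is an execution with the same final shared memory and the same final states of all other processes. The erased processes are in the remainder section. Consequently, P4 applies after $E$ to any subset of the pool running on its own.

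In Lemmas 5–7, $E$ is clean with pool $U$, and $|U|\ge2$. The *solo run* of $p\in U$ is the random run in which $p$ alone takes steps after $E$, until its invocation ends.

**Lemma 5.** *The solo run of $p$ finishes with probability 1. When $p$ enters the CS in this run, $b_p=1$, and the run has included a read of $b_q$ for every $q\in U\setminus\{p\}$.*

*Proof.* The first statement follows from erasure and P4. Fix $q\in U\setminus\{p\}$.

If $p$ enters with $b_p=0$, the shared memory is the same as at the end of $E$. A solo run of $q$ can then take $q$ into the CS too.

If $p$ can enter without reading $b_q$, first run $q$ alone into the CS. This changes only $b_q$, so $p$ can still take the same steps and enter. Both cases contradict P1. ∎

For distinct $p,q\in U$, the *$q$-run of $p$* is the run of $p$ alone from its state at the end of $E$, with $b_q$ changed to 1 and the rest of the shared memory unchanged. By Lemma 5, this is the memory that results from running $q$ alone into the CS. So $p$ never enters the CS in its $q$-run.

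With the same coin tosses, the $q$-run and the solo run agree until the first read of $b_q$. By Lemma 5, that read occurs with probability 1.

We say that **$p$ yields to $q$** if, with probability 1, its $q$-run reaches a point at which the run has included a read of $b_q$ and $b_p=0$. The solo run, the $q$-run and this relation depend only on the state of $p$ and the shared memory.

**Lemma 6.** *Of any two distinct members of $U$, at least one yields to the other.*

*Proof.* Suppose neither of $p$ and $q$ yields to the other. With positive probability, the $q$-run of $p$ then has $b_p=1$ at the first read of $b_q$ and forever after.

Cut each such run just before the last change of $b_p$ from 0 to 1. There are only countably many finite prefixes, so some prefix $\alpha_p$ has all of the following properties.

- It contains no read of $b_q$ and ends with $b_p=0$.
- The next step of $p$ sets $b_p$.
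- With positive probability, the continuation of the $q$-run never clears $b_p$.

Choose $\alpha_q$ symmetrically.

Erase $U\setminus\{p,q\}$ from $E$, and append $\alpha_p$ and then $\alpha_q$. This is an execution, since neither prefix reads the bit that the other writes. Now schedule $p$ and $q$ round-robin. Their first steps set both bits. As long as neither clears its bit, $p$ follows its $q$-run and $q$ follows its $p$-run.

Their coin tosses are independent, so with positive probability this continues forever and neither enters the CS. This contradicts P4. ∎

Let $q\in U$, and let $Y\subseteq U\setminus\{q\}$ be a set of processes that yield to $q$. The schedule $\mathrm{Serve}(q,Y)$ has three parts.

1. Run $q$ alone until it enters the CS.
2. For each $p\in Y$ in turn, run $p$ alone until it has read $b_q$ in this part and $b_p=0$.
3. Run $q$ alone until its invocation ends.

**Lemma 7.** *With probability 1, $\mathrm{Serve}(q,Y)$ finishes and extends $E$ to a clean execution with pool $U\setminus\{q\}$. In it, $q$ follows its solo run and each $p\in Y$ follows its $q$-run.*

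*Proof.* Each $p\in Y$ starts with the shared memory as at the end of $E$, except that $b_q=1$. It therefore follows its $q$-run. With probability 1 it reaches the stopping point, where it has restored the memory that it found. Thus $q$ sees no effect of part 2, and finishes with probability 1 by Lemma 5. Throughout the schedule, a member of $U\setminus\{q\}$ has its bit at 0 whenever another process takes a step, and its bit is 0 at the end. ∎

**Lemma 8.** *From a clean execution with a pool of size $k\ge7$, the adversary can reach, with probability 1, a clean execution with a pool of size $k-2$. The expected number of RMRs in the extension is at least $(k-3)(k-7)/256$.*

*Proof.* Run each member of the pool alone, in turn, until its next step would write 1 to its bit. By Lemma 5, this happens before it enters the CS. The execution remains clean. Condition on the result, and call it $E$.

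*Making bits stale.* By Lemma 6, at least $\binom k2$ ordered pairs are in the yielding relation. So there is a process $g$ in the pool for which
$$H=\{p: p\text{ yields to }g\}$$
has size $h\ge(k-1)/2\ge3$. Put each member of $H$ independently into a set $A$ with probability $1/2$, and let $B=H\setminus A$. Execute $\mathrm{Serve}(g,A)$, and call the resulting execution $E_1$. Every member of $A$ sets its bit during this schedule. Members of $B$ take no steps.

By Lemma 7, the run $\rho$ of $g$ is its solo run, so it is independent of $A$. Condition on $\rho$, and let $E_0$ be $E$ followed by $\rho$ alone. Then $E_0$ is clean, its pool contains $H$, and it does not depend on $A$. The executions $E_0$ and $E_1$ end with the same shared memory and the same states of all members of $B$.

*Choosing the second process.* From now on, solo runs and yielding refer to $E_0$. For distinct $p,r,q\in H$, put $w(p,r,q)=0$ if $p$ does not yield to $q$. Otherwise put
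$$w(p,r,q)=\Pr[\text{in its solo run, }p\text{ reads }b_r\text{ before its first read of }b_q].$$
If $p$ yields to both $q$ and $r$, then Lemma 5 gives $w(p,r,q)+w(p,q,r)=1$.

Let $d_p$ be the number of members of $H$ to which $p$ yields. By Lemma 6, the average of $d_p$ over $H$ is at least $(h-1)/2\ge1$. Convexity gives
$$\sum_{p,r,q}w(p,r,q)\ \ge\ \sum_{p\in H}\binom{d_p}{2}\ \ge\ \frac{h(h-1)(h-3)}8 .$$
We can thus choose $q\in H$, as a function of $E_0$ alone, so that
$$\sum_{p,r}w(p,r,q)\ \ge\ \frac{(h-1)(h-3)}8 .$$

*Forcing the reads.* If $q\in B$, let $Y$ consist of the other members of $B$ that yield to $q$. If $q\in A$, let $Y$ be empty. Members of $Y$ also yield to $q$ after $E_1$, because their states and the shared memory are as in $E_0$. Execute $\mathrm{Serve}(q,Y)$ after $E_1$. By Lemma 7, the result is clean with a pool of size $k-2$.

Fix distinct $p,r\in H\setminus\{q\}$ such that $p$ yields to $q$. Given $\rho$, the event that $p,q\in B$ and $r\in A$ has probability $1/8$. Given this event, $p$ reads $b_r$ before $b_q$ in $\mathrm{Serve}(q,Y)$ with probability $w(p,r,q)$. Its first read of $b_r$ there is an RMR, because $r$ wrote $b_r$ in $\mathrm{Serve}(g,A)$, during which $p$ took no steps.

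Different pairs $(p,r)$ give different reads. The expected number of RMRs is therefore at least
$$\frac18\sum_{p,r}w(p,r,q)\ \ge\ \frac{(h-1)(h-3)}{64}\ \ge\ \frac{(k-3)(k-7)}{256}.\qquad ∎$$

*Proof of Theorem 2.* Let every process begin an invocation without yet accessing shared memory. This execution is clean, with a pool of size $N$. Apply Lemma 8 for $k=N,N-2,\dots$ as long as $k\ge7$. Then let the remaining processes finish, using P4. The expected total is at least
$$\sum_{\substack{7\le k\le N\\ k\equiv N\ (\mathrm{mod}\ 2)}}\frac{(k-3)(k-7)}{256}=\frac{N^3}{1536}-O(N^2).$$
For a deterministic algorithm, some choice of the sets $A$ attains this bound. The resulting execution has $N$ invocations, one per process, so both complexity measures are $\Omega(N^2)$. ∎

## Appendix III: Proof of Correctness of the Zigzag and Three-Value Algorithms

We first bound the number of writes. These bounds yield both deadlock freedom and the RMR complexity.

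**Lemma 9.** *An execution of the Zigzag Algorithm with $K$ invocations has at most $2(N+1)K$ writes.*

*Proof.* Call a complete pass of $P_i$ through lines 1–6 a *failed attempt*. We claim that a release occurs during every failed attempt.

Suppose not. Line 1 reads zeros from $b_1,\dots,b_{i-1}$ at times $t_1<\dots<t_{i-1}$. Apply Lemma 3 to these times. Line 3 then reads a 1, so from that point $\mu$ is defined and at most $i-1$.

Line 5 reads zeros from $b_{i-1},\dots,b_1$ at times $s_{i-1}<\dots<s_1$. By Lemma 3, $\mu(s_m)\ne m$ for each $m$. Since $\mu$ never increases, downward induction gives $\mu(s_m)<m$ for each $m$. This is impossible for $m=1$, and the claim follows.

The failed attempts of one process are disjoint in time, so it has at most $K$ of them. Each invocation contains at most one other attempt. Each attempt accounts for at most two writes, including a possible release. ∎

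**Lemma 10.** *An execution of the Three-Value Algorithm with $K$ invocations has at most $7K$ writes.*

*Proof.* Here a *release* is an execution of line 7, the only statement that writes 0. A *recovery* of $P_i$ begins when it reads 2 at line 4 and ends when it next completes line 2. Throughout a recovery, $x_i\ne0$.

Say that a release by $P_j$ is *ahead of* this recovery if $j<i$ and the release occurs during the recovery, before $P_i$ reads $x_j=0$ at line 2. Every completed recovery has a release ahead of it, because the register from which it first read 2 is later read as 0. Charge the recovery to the last such release.

Suppose two recoveries are charged to the same release, made by $P_j$ at time $t$. They belong to different processes $P_i$ and $P_{i'}$, say with $j<i<i'$. At time $t$ we have $x_i\ne0$. Also, $P_{i'}$ has not yet passed $x_j$ at line 2, so it has not passed $x_i$. It later reads $x_i=0$. Thus $P_i$ makes a release after $t$ that is ahead of the recovery of $P_{i'}$. This contradicts the charging rule.

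There are therefore at most $K$ completed recoveries, and at most $K$ unfinished ones. So lines 1 and 3 are each executed at most $3K$ times, and line 7 at most $K$ times. ∎

**Lemma 11.** *Both algorithms satisfy P1–P3.*

*Proof.* Say that $P_i$ *claims* when $b_i=1$ in Figure 2, or when $x_i=2$ in Figure 3.

*Mutual Exclusion.* After a process last starts to claim and before it enters the CS, it reads the register of every other process and finds no claim. It keeps its own claim until it exits. If two processes were in the CS together, the one that started to claim later could not have made such a read of the other's register.

*Deadlock Freedom.* Suppose that from some time on a process is in the entry section and nobody enters the CS. Then the execution has finitely many invocations. By Lemmas 9 and 10, it has finitely many writes. Every restart involves a write, so eventually the memory is constant and every active process is stuck in one wait statement.

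A stuck process claims exactly when it is in the final loop, over higher indices. If some process claims, the highest-numbered one is not blocked. If none claims, then in Figure 2 all bits are 0 and nobody is blocked, while in Figure 3 the lowest-numbered active process is not blocked. Each case is a contradiction.

*Bounded Exit.* The exit section is one write. ∎

*Proof of Theorem 3.* Correctness is Lemma 11. Lemmas 2 and 9 give $O(N^2)$ under both measures. Theorem 2 gives the matching lower bound. ∎

*Proof of Theorem 4.* Correctness is Lemma 11. Lemmas 2 and 10 give $O(N)$ under both measures.

Now consider any deterministic algorithm satisfying P1–P3 with only single-writer variables. A process running alone from the initial configuration must read some variable of every other process $P_j$. Otherwise it would also enter while $P_j$ is in the CS. This costs at least $N-1$ RMRs in one invocation.

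Finally, suppose $k$ of the processes each own just one bit. Keep all the others in the remainder section and apply Theorem 2 to these $k$. The RMR complexity is $\Omega(k^2)$, so an $O(N)$ bound forces $k=O(\sqrt N)$. ∎

## Appendix IV: Proof of Correctness of the Gate Algorithm

Executions of line 15 divide time into *phases*. A process is *admitted* from the moment it reads `open` at line 3 until its invocation ends.

**Lemma 12.** *Every phase begins with `Gate` open, `Lead` equal to 0, and no admitted process. Within a phase, at most one process is in the CS at a time.*

*Proof.* The first statement holds initially. Assume it holds at the start of some phase.

After the first execution of line 4, the gate stays closed for the rest of the phase. All admissions in the phase precede that step, so no process is admitted twice. Let the admitted processes have indices $a_1<\dots<a_m$. All have set their bits before any of them begins line 5, and each keeps its bit set until line 8 or line 11.

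It follows that $P_{a_s}$ cannot complete line 5 until $P_{a_1},\dots,P_{a_{s-1}}$ have cleared their bits. So $P_{a_1}$ is the first to reach line 6, and it reads 0. It sets `Lead` before clearing its bit. It cannot complete line 12, and hence cannot reset `Lead`, until all the other admitted processes have cleared theirs.

The others therefore read 1 at line 6 and use the CS one at a time, in increasing order. The leader $P_{a_1}$ enters only after they have finished. If it goes on to execute lines 14 and 15, the first statement holds for the next phase. ∎

**Lemma 13.** *If active processes keep taking steps and every CS ends, then every phase in which some process is active ends.*

*Proof.* Suppose the phase lasts forever. If nobody were admitted, the gate would stay open, and an active process would reach line 3 and be admitted. So somebody is admitted, and the gate eventually closes for good.

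After that, nobody passes line 1. Every process that is not admitted, or has finished its admitted invocation, eventually keeps its bit at 0. With the notation of Lemma 12, $P_{a_1}$ completes line 5 and clears its bit. Then $P_{a_2},\dots,P_{a_m}$ finish in turn. Finally $P_{a_1}$ completes line 12 and reaches line 15, a contradiction. ∎

*Proof of Theorem 5.* Lemma 12 gives P1. Every complete phase contains an entry to the CS, so Lemma 13 gives P2 and P4. The exit section has at most two steps, which gives P3.

Consider a phase with $m$ admissions. A process executes the test at line 3 at most once in the phase: whichever value it reads, the gate is closed by the time it is next at line 1, and stays closed until the phase ends. So each bit $b_i$ is written $O(1)$ times in the phase. `Gate` and `Lead` are written at most $m+3$ times in total.

A process that is not admitted in the phase reads only `Gate`, and makes $O(m+1)$ RMRs. An admitted process makes $O(N)$ RMRs, since there are $N+2$ variables and $O(N)$ writes in the phase.

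An execution with $K\ge1$ invocations has at most $K+1$ phases and at most $K$ admissions. A process with $K_i$ invocations therefore makes $O(K+NK_i)$ RMRs. Summing over the processes gives amortized complexity $O(N)$. Taking $K\le N$ and $K_i\le1$ gives one-shot complexity $O(N)$.

Finally, move the leader's CS to just before line 10. At that point its bit is still set, so no other admitted process has completed line 5, and P1 is preserved. The sequence of shared-memory operations is unchanged. The arguments for P2, P4 and the RMR complexity therefore apply as they stand. ∎
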